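# The Limits of Policy Comparison in Heterogeneous Welfare Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Abebe, Hardt and Stoica showed that treating the worst-off yields at least as much long-run welfare as utilitarian targeting. They assume a survival condition, a Matthew effect, regular shocks, and identical bounds on everyone's return and decay functions. We ask how far the last assumption can be relaxed while the others are kept. When treatment effects are non-decreasing in welfare, we give a closed-form tolerance for heterogeneity, which is exact under an explicit budget condition. Without that monotonicity, an arbitrarily small change to one individual's bound can reverse the ranking. With unrestricted heterogeneity as well, the ranking is undecidable. For every $K$ we construct one finitely described population in which no algorithm, given the initial welfare levels, can tell whether treating the largest effects will, with probability 0.99, be $K$ times better or $K$ times worse than treating the poorest. All individuals but one move by $\pm1$. The remaining one has a shock distribution that depends on their own welfare and treatment through a finite table.

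## 1 Introduction

A planner who can help only part of a population in each period needs a rule for choosing recipients. A Rawlsian rule helps those with the least welfare. A utilitarian rule helps those who gain most from being helped. Today's choice changes tomorrow's needs, so the better rule for one period need not be the better rule in the long run.

Wu, Abebe, Hardt and Stoica [1] rank the two rules in a stochastic model of welfare. Their answer depends on four numbers, the upper and lower bounds on returns and on decay, which they assume to be the same for everyone. Their simulations suggest that the Rawlsian rule stays ahead as long as heterogeneity is below some threshold [1, Section 5.2]. One might hope for a general criterion into which a planner could insert estimates for any population.

We find the threshold when treatment effects are non-decreasing in welfare. We then show that no general criterion exists, even for a planner who knows the dynamics exactly.

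### 1.1 Our contributions

We keep the survival, Matthew-effect and regularity assumptions of [1] and drop uniform boundedness. The Rawlsian policy is always the one that treats the poorest.

First, we bound the utilitarian advantage in terms of the spread of returns and the strength of the poor-get-poorer effect (Theorem 1). The bound requires non-decreasing treatment effects when the policy ranks by those effects. It is attained under an explicit budget condition. Without monotone effects, the tolerance for heterogeneity can be zero, however strong the Matthew effect is (Proposition 1).

Our main result, Theorem 2, says informally:

> If bounds may differ across individuals and treatment effects need not be monotone, then it is undecidable which policy is better in the long run. This holds for one fixed population, and even if the winner is promised to win by a prescribed factor with probability 0.99.

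In the construction, ten individuals competing for five treatments run a universal counter machine. They interact only through the budget, and each of them can move up or down at every step. For the same class of shock distributions, non-decreasing effects make the outcome computable (Proposition 2).

### 1.2 Related work

The model descends from the effort-allocation problem of Radner and Rothschild [2, 3]. The closest work is [1], which studies unequal bounds by simulation and one form of non-monotone effect for identical individuals. Targeting by need has also been compared with other rules in poverty-trap models [4], on empirical data [5], and in deterministic repair problems [6].

The population is a restless bandit. Finding optimal policies for finite restless bandits is PSPACE-hard [7], whereas we only evaluate two given policies.

Our use of counter machines follows Gamarnik [8] and Gamarnik and Katz [9], who prove stability undecidable for constrained random walks and priority queueing networks. Brázdil et al. [10] give a similar reduction for probabilistic counter automata. Those reductions update counters deterministically and can wire one coordinate to another. The model of [1] allows neither.

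Computing by moving at piecewise constant velocities is an idea from hybrid systems [11]. The quadratic potential in Appendix A is the standard one from max-weight scheduling [12].

## 2 Welfare dynamics and policies

There are $N$ individuals with welfare levels $U_i(t)$, starting from a deterministic state. At each step the planner treats $M$ of them, where $1\le M<N$. Let $a_i(t)\in\{0,1\}$ indicate treatment. The increments $Z_i(t+1)=U_i(t+1)-U_i(t)$ satisfy

$$\mathbb E[Z_i(t+1)\mid\mathcal F_t]=a_i(t)f_i(U_i(t))-(1-a_i(t))\,g_i(U_i(t)).$$

The return function $f_i$ and the decay function $g_i$ have positive infima $f_i^-,g_i^-$ and finite suprema $f_i^+,g_i^+$. The *treatment effect* is $f_i+g_i$.

### 2.1 Policies and their goal

The Rawlsian policy **min-U** treats the $M$ individuals of lowest welfare. The utilitarian policies **max-U**, **max-f** and **max-fg** treat those with the largest $U_i$, $f_i(U_i)$ and $(f_i+g_i)(U_i)$, respectively. Ties go to the lowest index. We do not study the variant max-g of [1].

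Let $R_i=\lim_t (U_i(t)-U_i(0))/t$ be the growth rate of individual $i$, when it exists. For a policy $\pi$, put

$$\bar R_\pi(t)=\frac1N\sum_i\frac{U_i(t)-U_i(0)}{t}.$$

The long-term social welfare $\bar R_\pi$ is the limit of $\bar R_\pi(t)$. Where this limit may not exist, we use upper and lower limits.

### 2.2 Modeling conditions

**Assumption 1 (Survival).** $\sum_i g_i^+/(f_i^-+g_i^+)<M$.

**Assumption 2 (Matthew effect).** Every $f_i$ is non-decreasing and every $g_i$ is non-increasing.

**Assumption 3 (Regularity).** Increments are integers bounded in absolute value by a constant $b$, and they are independent given the past. For some $l>0$, each is positive with conditional probability at least $l$ and negative with conditional probability at least $l$.

A population satisfying all three is *admissible*. The main theorem of [1] also requires *uniform boundedness*: the four bounds $f_i^\pm,g_i^\pm$ do not depend on $i$.

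Algorithmic questions need finite descriptions.

**Definition 1.** A population is *tabular* if welfare is integer-valued and the law of each $Z_i(t+1)$

- depends only on $i$, $U_i(t)$ and $a_i(t)$,
- has rational probabilities, and
- is constant in $U_i(t)$ above some level and constant below some level.

## 3 Policy comparisons without uniform boundedness

Fix $0<\underline f\le\overline f$ and $0<G\le H$. Put $\underline s=\underline f+G$, $\overline s=\overline f+G$ and

$$\theta=\min\Big\{1,\ \frac{M\overline s}{M\underline s+(N-M)\overline s}\Big\}.$$

**Theorem 1 (Tolerance for heterogeneity).** *Consider an admissible population with $\underline f\le f_i^+\le\overline f$, $g_i^-\le G$ and $g_i^+\ge H$ for all $i$. Let $\pi$ be max-U or max-f, or let it be max-fg and assume that all treatment effects are non-decreasing. Then*

$$\bar R_\pi-\bar R_{\text{min-U}}\le\frac{N-M}{N}\Big[\theta(\overline f-\underline f)-(H-G)\Big]\quad a.s.\tag{1}$$

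*If $NH<M\underline s$, there are such a population, with constant treatment effects, and an initial state for which each of the three policies attains equality with probability at least $0.99$.*

Thus the Rawlsian guarantee extends up to a spread of $\overline f-\underline f=(H-G)/\theta$, and no further when $NH<M\underline s$. For $M=1$, the factor $1/\theta$ lies between $N-1$ and $N$. The monotonicity hypothesis for max-fg cannot be removed.

**Proposition 1 (Zero tolerance).** *Let $0<f^-\le f^+$ and $0<g^-<g^+$ satisfy $Mf^->(N-M)g^+$ and $(M-1)f^+>(N-M)g^-$. For every $\varepsilon>0$ there is an admissible population with exactly these bounds, except that $f_1^+=f^++\varepsilon$, and an initial state from which $\bar R_{\text{max-fg}}>\bar R_{\text{min-U}}$ with probability at least $0.99$.*

One could still hope for a criterion that uses the full functions and shock distributions. Our main result rules this out.

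**Theorem 2 (Main result).** *For every integer $K\ge2$ there is an admissible tabular population with $N=240K$ and $M=15$, in which all individuals but one move by $\pm1$, with the following properties.*

*From every initial state, $\bar R_{\text{min-U}}$ almost surely equals the same constant $\rho>0$. There is a computable sequence of initial states, from each of which one of the following holds with probability at least $0.99$:*

$$\text{(i)}\ \ \liminf_t\bar R_{\text{max-fg}}(t)\ge K\rho,\qquad\qquad\text{(ii)}\ \ \limsup_t\bar R_{\text{max-fg}}(t)\le\rho/K.$$

*No algorithm decides which of the two it is.*

*Proof sketch.* Under max-fg, ten individuals run a counter machine (Theorem 5). If it halts, one of them reaches a region of very high returns. We add many individuals whom max-fg neglects and min-U lifts. This places $\rho$ far from both utilitarian outcomes. The complete proof is in Appendix B.

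Only nine individuals in this population have treatment effects that fail to be non-decreasing. Some such failure is necessary.

**Proposition 2.** *For admissible tabular populations with non-decreasing treatment effects, the distribution of $\bar R_{\text{max-fg}}$ can be computed to any accuracy in total variation from the tables and the initial state.*

## 4 Individual growth rates

The comparisons rest on three statements about individuals. Complete proofs are in the appendices.

### 4.1 Growth under the Rawlsian policy

For $r\ge0$ define

$$p_i(r)=\min\Big\{1,\frac{r+g_i^-}{f_i^++g_i^-}\Big\}.$$

By Assumption 1, $\sum_ip_i(0)<M$. The sum is continuous and strictly increasing until it reaches $N$. Hence there is a unique $r>0$ with $\sum_ip_i(r)=M$.

**Theorem 3.** *In an admissible population under min-U, almost surely individual $i$ is treated with limiting frequency $p_i(r)$, and $R_i=\min\{r,f_i^+\}$.*

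This agrees with [1, Theorem 3] when $r\le\min_if_i^+$, which includes $M=1$ and uniform bounds. Otherwise it corrects that formula, since nobody can grow faster than $f_i^+$.

### 4.2 Growth under the utilitarian policies

**Theorem 4 ([1, Theorem 4]).** *Under Assumptions 2 and 3, let the policy be max-U, max-f, or max-fg with non-decreasing treatment effects. Almost surely the treated set is eventually a fixed random set $J$. Then $R_i=f_i^+$ for $i\in J$ and $R_i=-g_i^+$ otherwise.*

For general effects we use two-counter machines. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. Minsky [13, Chapter 14] showed that there is a fixed machine $\mathcal M$ for which halting from counter values $(m,0)$ is undecidable.

**Theorem 5.** *For every rational $\gamma\in(0,1/10]$ there is a tabular population with $N=10$ and $M=5$ that satisfies Assumptions 2 and 3 and has a distinguished output individual. There are computable initial states $u_m$ from which, under max-fg and with probability at least $0.998$:*

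- *if $\mathcal M$ halts from $(m,0)$, the output individual has growth rate $0.999$;*
- *otherwise, the output individual's welfare stays negative forever.*

*Nine of the individuals move by $\pm1$. All treatment effects lie in $[\gamma,3\gamma]$, except that the output individual's return is $0.999$ at non-negative welfare.*

*Proof sketch.* Four individuals oscillate around zero and randomize the number of treatments left for the others. Five serve as registers. The tenth, the controller, stores the current instruction in the residue of its welfare. By varying its place in the ranking, it can give the registers any small average velocity. It learns that a register is empty when it is unexpectedly refused or granted treatment.

Counters are stored as ratios of registers. The scale doubles at every instruction, so the errors caused by noise are summable over an infinite run.

## 5 Discussion

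With non-decreasing treatment effects, a few bounds suffice to certify that the Rawlsian policy wins. Without them and without uniform bounds, even a complete description of the population does not yield a decision procedure.

Waiting does not resolve the difficulty. Halting times have no computable bound, so neither does the time at which the output individual takes off.

Theorem 2 is a worst-case statement. It uses large heterogeneity, exactly tuned parameters, and one individual with an elaborate shock table. We do not know whether it persists for $M=1$, or when everyone moves by $\pm1$.

## Appendix A. Complete proofs for the growth rates and the tolerance

We use two standard facts about a process with increments bounded by $b$.

- Almost surely, it differs from the sum of its conditional drifts by $o(t)$.
- If its drift is at least $d>0$ until a stopping time, the probability that it falls $n$ below its starting point by that time is at most $e^{-2dn/b^2}$. This *ruin bound* follows from Hoeffding's lemma and optional stopping.

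**Lemma 1.** *Run min-U. Let $I\subseteq[N]$ and $c>0$. For $i\in I$, let $p_i\in[0,1]$ and $\phi_i,\psi_i>0$ satisfy*

$$p_i\phi_i-(1-p_i)\psi_i\ge c,\qquad \sum_{i\in I}p_i\le M-(N-|I|).$$

*Suppose that almost surely $f_i(U_i(t))\ge\phi_i$ and $g_i(U_i(t))\le\psi_i$ for all $i\in I$ and all large $t$. Then $\liminf_t U_i(t)/t\ge c$ almost surely for $i\in I$.*

*Proof.* Let $D_i(t)=\max\{ct-U_i(t),0\}$ and $\Phi=\sum_{i\in I}D_i^2/(\phi_i+\psi_i)$. We have $D_i(t+1)^2\le(D_i(t)+c-Z_i(t+1))^2$. Whenever the bounds on $f_i$ and $g_i$ hold, it follows that, for a constant $C$,

$$\mathbb E[\Phi(t+1)-\Phi(t)\mid\mathcal F_t]\le2\sum_{i\in I}D_i(t)(p_i-a_i(t))+C\le C.$$

The last step holds because min-U treats at least the $M-(N-|I|)$ poorest members of $I$, and these have the largest $D_i$.

Fix $t_0$, and let $\tau\ge t_0$ be the first time the bounds fail. Then $\mathbb E\,\Phi(t\wedge\tau)=O(t)$. Markov's inequality and Borel–Cantelli give $D_i(n^2)=o(n^2)$ almost surely on $\{\tau=\infty\}$. Bounded increments extend this to $D_i(t)=o(t)$. Now take the union over $t_0$. ∎

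**Proof of Theorem 3.** Apply Lemma 1 with $I=[N]$, $\phi_i=f_i^-$, $\psi_i=g_i^+$ and $p_i=(c+g_i^+)/(f_i^-+g_i^+)$. Survival permits this for small $c$. Hence every $U_i(t)\to\infty$. If $A_i(t)$ counts the treatments of $i$ before time $t$, Assumption 2 gives

$$U_i(t)=(f_i^++g_i^-)A_i(t)-g_i^-t+o(t).\tag{2}$$

Apply the lemma again with $I=\{i:f_i^+\ge r\}$, $p_i=p_i(r)$, $\phi_i=f_i^+-\delta$, $\psi_i=g_i^-+\delta$ and $c=r-\delta$. Letting $\delta\to0$ gives $\liminf_t U_i(t)/t\ge r$ on $I$.

The individuals outside $I$ grow at rate at most $f_i^+<r$, and there are at most $M$ of them. So they are eventually always treated. With (2), this gives $\liminf_t A_i(t)/t\ge p_i(r)$ for all $i$. Since $\sum_iA_i(t)/t=M=\sum_ip_i(r)$, every frequency converges to $p_i(r)$. The rates follow from (2). ∎

**Proof of Theorem 4.** We recall the argument of [1]. Each policy ranks an individual by a non-decreasing function of their own welfare. So the current treated set persists while no treated individual falls below, and no untreated individual rises above, their current level.

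With probability at least $l^{Nn}$, all treated individuals rise and all others fall in each of the next $n$ steps. For a large constant $n$, the ruin bound shows that nobody ever undoes this progress, with probability at least $1/2$. The conditional probability of eventual fixation is therefore bounded below, and Lévy's zero–one law makes fixation almost sure. Members of $J$ then tend to $+\infty$ and the others to $-\infty$, which gives the rates. ∎

**Proof of Theorem 1.** By Theorems 3 and 4,

$$N(\bar R_\pi-\bar R_{\text{min-U}})=\sum_{i\in J}\max\{f_i^+-r,0\}-\sum_{i\notin J}\big(\min\{r,f_i^+\}+g_i^+\big).\tag{3}$$

Let $p=\min\{1,(r+G)/\underline s\}$, so that $p_i(r)\le p$ for all $i$. Let $p'=\min\{p,\theta\}$. Each term of the second sum is at least

$$\min\{r,\underline f\}+H=p\underline s-G+H\ge p'\underline s-G+H.$$

We claim that the first sum is at most $(N-M)p'\overline s$. If $p\le\theta$, write it as

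$$\sum_{i\in J}(1-p_i(r))(f_i^++g_i^-)\le\overline s\sum_{i\notin J}p_i(r)\le(N-M)p\,\overline s.$$

If $p>\theta$, then $\theta<1$ and $r+G>\theta\underline s$. The sum is then at most $M(\overline s-\theta\underline s)=(N-M)\theta\overline s$. Substituting both bounds in (3) and using $p'\le\theta$ proves (1).

For equality, let $g_i=H$ at negative welfare and $g_i=G$ elsewhere. Let $f_i=\overline s-g_i$ for $i\le M$ and $f_i=\underline s-g_i$ for $i>M$. Use steps $\pm b$ with the required means, for a large integer $b$. The condition $NH<M\underline s$ gives positivity and survival.

Start the first $M$ individuals far above zero and the rest far below. By the ruin bound, each policy has $J=\{1,\dots,M\}$ with probability at least $0.99$. The equation for $r$ reads $M(r+G)/\overline s+(N-M)p=M$, which gives $p=\theta$. Every inequality in the case $p\le\theta$ is then an equality. ∎

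**Proof of Proposition 1.** Choose $0<\delta<\min\{\varepsilon,g^+-g^-\}$ with $(M-1)f^+>(N-M)(g^-+\delta)$. Give everyone the same decay function, strictly decreasing from $g^-+\delta$ to $g^-$. Let $f_1\equiv f^++\varepsilon$ and $f_i\equiv f^+$ for $i>1$. Use steps $\pm b$ for a large integer $b$, and start everyone at zero.

Then max-fg always treats individual 1, and it acts as min-U with budget $M-1$ on the rest. By Theorem 3, all welfare levels tend to infinity, and the growth rates sum to $Mf^+-(N-M)g^-+\varepsilon$.

Choose $L$ so that, with probability at least $0.99$, nobody ever goes below $-L$. Redefine all returns and decays below $-L$ to be $f^-$ and $g^+$. The new population is admissible and has the stated bounds, and max-fg is unaffected on this event.

Under min-U, Theorem 3 gives rates summing to $Mf^+-(N-M)g^-+p_1(r)\varepsilon$. Finally $p_1(r)<1$, since it is the smallest of $N$ frequencies that sum to $M$. ∎

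**Proof of Proposition 2.** Let the tables be constant on each side outside $[-x_0,x_0]$. For an $M$-set $I$, let $E_{t,n,I}$ be the event that at time $t$ the treated set is $I$, its members are above $x_0+n$, and all others are below $-x_0-n$. Its probability is a computable rational. The ruin bound gives a computable $c>0$ with

$$\mathbb P(J=I)\ge(1-Ne^{-cn})\,\mathbb P(E_{t,n,I}).$$

By Theorem 4, the supremum of the right side over $t$ and $n$ is $\mathbb P(J=I)$. Enumerate these lower bounds until the best ones sum, over $I$, to more than $1-\delta$. This determines the law of $J$, and hence that of $\bar R_{\text{max-fg}}$, to within $\delta$. ∎

## Appendix B. Complete proof of undecidability

Fix $\gamma$. We will choose a large integer $B$, then a small rational $\kappa>0$, then a small rational $\eta>0$. We call an individual's current treatment effect their *priority*, and *level $n$* means priority $2\gamma+n\eta$. For small $\eta$, all levels used lie strictly between $\gamma$ and $3\gamma$.

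Everyone except the controller moves by $\pm1$, so their shock laws are determined by $f_i$ and $g_i$.

### B.1 Oscillators and registers

Four *oscillators* have $f\equiv\gamma/2$. Their decay is $5\gamma/2$ at negative welfare and $\gamma/2$ elsewhere. Their priorities are thus $3\gamma$ and $\gamma$.

Individuals $1,\dots,5$ are *registers*. Registers 1 and 2 hold the counters, 3 holds the unit, 4 is a buffer, and 5 is the output. Put $Y_i=U_i$ and $\epsilon_i=1$ for $i\le3$. Put $Y_i=-1-U_i$ and $\epsilon_i=-1$ for $i=4,5$. Register $i$ is *in range* when $Y_i\ge0$.

The controller is always *high*, *low*, or making one of six *probes*. The levels are as follows; the modes are defined in B.2.

| Level | Occupant |
|---|---|
| $15$ | controller, high |
| $14$ | registers 1 and 2, out of range |
| $13$ | probe 1 in a dec mode |
| $12$ | register 3, out of range |
| $13-2j$ | probe $j\in\{1,\dots,6\}$, in all other cases |
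| $12-2i$ | register $i$, in range |
| $0$ | register 4, out of range |
| $-1$ | controller, low |

Let $s_i$ be the in-range priority of register $i$. In range, set $f_i=s_i(1-\alpha_i)$ and $g_i=s_i\alpha_i$, where $\alpha_i\in(0,1)$ is defined in (5) and does not depend on $\eta$. The drift of $Y_i$ is then $\epsilon_is_i(a_i-\alpha_i)$.

Out of range, registers 1–4 keep the same $f_i$, and $g_i$ changes by at most $6\eta$ to give the listed level. Out of range, register 5 keeps the same $g_5$ and has $f_5=0.999$. These functions satisfy Assumption 2 and are positive for small $\eta$.

While register 5 is in range, the budget of five has the following consequences.

- An oscillator is treated exactly when its welfare is negative.
- The controller is always treated when high and never when low.
- A *refusal*, meaning no treatment at probe 1, requires one of registers 1, 2, 3 to be out of range. In a dec mode it requires register 1 or 2.
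- A *grant*, meaning treatment at probe 6, requires register 4 to be out of range.

Conversely, suppose a register named in the last two items is the only one out of range. Then probe 1 with all oscillators negative produces its refusal, or probe 6 with none negative produces its grant.

The oscillators are independent walks with drift $\gamma/2$ towards $-1/2$. Started at zero, they form an irreducible chain on the states whose coordinates have equal parity. Its stationary law is a product of two-sided geometric laws with rational ratio, conditioned on equal parity.

Let $S\in\{1,\dots,5\}$ be five minus the number of negative oscillators in stationarity, and let $S'$ be its value one step later. The joint law of $(S,S')$ is rational, and $w_i:=\mathbb P(S=i)>0$.

### B.2 The program

The controller has finitely many *modes*. A mode $q$ has a velocity $v_q\in\mathbb Z^5$ and listens for refusals, grants, both or neither. An event that it listens for is an *alarm* and moves the controller to the next mode. A mode *hears* the registers that can cause one of its alarms. Let $\mathbf e_1,\dots,\mathbf e_5$ be the standard basis.

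| Mode | Velocity | Listens for |
|---|---|---|
| drain$_k$, $k\le3$ | $\mathbf e_4-\mathbf e_k$ | refusal |
| double$_k$, $k\le3$ | $2\mathbf e_k-\mathbf e_4$, plus $\mathbf e_5$ if $k=3$ | grant |
| inc$_k$, $k\le2$ | $\mathbf e_3+\mathbf e_k-\mathbf e_4$ | grant |
| dec$_k$, $k\le2$ | $\mathbf e_3-\mathbf e_k-\mathbf e_4$ | both |
| halt | $\mathbf e_4-\mathbf e_5$ | neither |

Each non-halting instruction of $\mathcal M$ has its own copies of these modes. It runs drain$_k$ and then double$_k$ for $k=1,2,3$, then a second copy of drain$_3$, and then inc$_k$ or dec$_k$ for its counter $k$.

After inc$_k$ the next instruction begins. In dec$_k$, a grant leads to the instruction's nonzero branch. A refusal leads to a copy of inc$_k$ and then to the zero branch. The halting instruction is the mode halt.

### B.3 The controller

Let $n_0$ be six times the number of modes. Take $B>2n_0$ and put $Q=8B$. The *window* is $[-4B,4B]$.

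Give each mode $q$ six *probe points* $x_{q,1},\dots,x_{q,6}$, using distinct integers in $[1,n_0]$. At $x_{q,j}$ the controller makes probe $j$. Give $q$ also four *settling points*: a high pair $x_{q,1}+\{B,-3B\}$ and a low pair $x_{q,1}+\{-B,3B\}$. The controller is high to the left of the window and low at all remaining points. This defines its priority $s(x)$.

In the window, set

$$f=\tfrac12s+h,\qquad g=\tfrac12s-h,\qquad h(x)=8\eta x+\tfrac\gamma2\,\mathrm{sign}(x)\,\mathbf 1\{|x|>B/2\}.$$

To the left of the window, set $f=\gamma/4$ and $g=s-f$. To the right, set $g=\gamma/4$ and $f=s-g$. Since $|s(x+1)-s(x)|\le16\eta$, these functions are positive and satisfy Assumption 2 for small $\eta$.

At a settling point $y$, write $d(y)=f(y)$ if $y$ is high and $d(y)=-g(y)$ if it is low. Each mode has a probability vector $\mu_q$ on $\{1,\dots,6\}$, chosen in B.4. Put $\bar x_q=\sum_j\mu_{q,j}x_{q,j}$. The shock laws are the following.

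1. **At a probe point** $x$ of mode $q$, with treatment $a$, let $d=af(x)-(1-a)g(x)$. Let $q'$ be the next mode if there is an alarm, and let $q'=q$ otherwise. Choose the high pair of $q'$ with probability $\lambda$ and its low pair otherwise. Jump to a point $y$ of the chosen pair, with weights that give $y$ the mean $x+d$. The number $\lambda$ is determined by $\mathbb E\,d(y)=-d$.
2. **At a settling point** $y$ of mode $q$, when treated if high or untreated if low, draw $j\sim\mu_q$. Independently draw a sign $\sigma=\pm1$ with mean $(y+d(y)-\bar x_q)/Q$. Jump to $x_{q,j}+\sigma Q$.
3. **In all other cases**, jump by $\pm Q$ with the required mean.

To see that rule 1 is well defined, let $\eta\to0$ and then $B\to\infty$. The weights within each pair tend to $3/4$ on the nearer point and $1/4$ on the farther. The mean of $d(y)$ tends to $5\gamma/4$ on the high pair and to $-5\gamma/4$ on the low pair, while $|d|\to\gamma$. Hence

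$$\lambda\to\tfrac1{10}\ \text{ if }a=1,\qquad\lambda\to\tfrac9{10}\ \text{ if }a=0.\tag{4}$$

For large $B$ and small $\eta$, each rule is therefore a probability law with the correct mean that charges both directions.

The controller repeats a cycle. It probes, settles, exits the window, and walks in steps of $\pm Q$ until it returns to a probe point. On either side this walk has drift $\gamma/4$ towards the window, so its mean duration is $\ell=4Q/\gamma$.

The settling step cancels the effect of treatment on the rest of the cycle. Indeed, $\mathbb E[y+d(y)]=x$ for both values of $a$. Therefore:

$(\ast)$ *If the mode does not change, the law of the exit point does not depend on whether the probe was treated.*

### B.4 Exact velocities

Fix a mode $q$. The *frozen process* ignores alarms, always taking $q'=q$, and gives register 5 its in-range functions everywhere. It agrees with the true process until the first alarm or until $Y_5<0$.

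By $(\ast)$, at each probe we may draw an exit point together with two settling points $y^0,y^1$, so that $(y^a,\text{exit})$ has the correct joint law for each $a$. The controller then visits $y^a$ according to its actual treatment.

Let $W_t$ record the oscillators and the controller's position, except that at a settling time it records this triple in place of the position. Then $W$ is a Markov chain unaffected by the registers, and its oscillator and controller parts are independent. If all $\mu_{q,j}>0$, the controller part is irreducible. It is also aperiodic, since a probe point can recur after three or five steps. Thus $W$ is irreducible.

Let $a_i^\circ(t)$ be the treatment that register $i$ would receive if all registers always had their in-range priorities. It is a function of $(W_{t-1},W_t)$. With $S_t$ the number of treatments left by the oscillators,

$$a_i^\circ(t)=\mathbf 1\{S_t\ge i\}-\mathbf 1\{S_t=i\text{ and the controller would outrank register }i\}.$$

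**Lemma 2.** *There are rational choices of $B,\alpha_i,\kappa,\eta$ and positive $\mu_q$, with $12\eta\le\kappa\le1$, such that in every mode $q$ the stationary mean of $\epsilon_is_i(a_i^\circ-\alpha_i)$ is exactly $\kappa v_{q,i}$.*

*Proof.* A cycle has mean length $\ell+2$. The probe index has law $\mu_q$, so the exit sign has mean zero. A cycle therefore spends mean time $\ell/2$ to the left of the window.

Let $\lambda_{q,j}^a$ be the value of $\lambda$ at $x_{q,j}$ when $q'=q$. By independence of the two parts of $W$, the stationary mean of $a_i^\circ$ is

$$\mathbb P(S\ge i)-\frac{\ell w_i/2+\sum_j\mu_{q,j}\,\xi_{q,j}(i)}{\ell+2},$$

where

$$\xi_{q,j}(i)=w_i\mathbf 1\{j\le i\}+\lambda^1_{q,j}\,\mathbb P(S\ge j,S'=i)+\lambda^0_{q,j}\,\mathbb P(S<j,S'=i).$$

Let $\xi_j\in\mathbb Q^5$ be this vector with the limiting values (4). Let $\Pi_{ji}=\mathbb P(S'=i\mid S=j)$. For $j\le5$, the difference $\xi_j-\xi_{j+1}$ is $w_j$ times row $j$ of $I-\frac45\Pi$. This matrix is invertible because $\Pi$ is stochastic. So $\xi_1,\dots,\xi_6$ span a nondegenerate simplex. Let $\xi_*$ be its barycenter.

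There is $\delta>0$ with the following property. If each vertex moves by at most $\delta$ in the maximum norm, the simplex still has in its interior every point within $\delta$ of $\xi_*$. Fix $B$ so that $\|\xi_{q,j}-\xi_j\|_\infty\le\delta$ for all $q,j$ and all small $\eta$. Define

$$\alpha_i=\mathbb P(S\ge i)-\frac{\ell w_i/2+\xi_*(i)}{\ell+2}.\tag{5}$$

Since $0\le\xi_*(i)\le2w_i$, the subtracted term lies in $(0,w_i)$. Hence $0<\alpha_i<1$.

Fix a rational $\kappa\le\min\{1,\gamma\delta/(\ell+2)\}$, and then a sufficiently small rational $\eta\le\kappa/12$. The point with coordinates $\xi_*(i)-(\ell+2)\kappa\epsilon_iv_{q,i}/s_i$ lies within $\delta$ of $\xi_*$. Take $\mu_q$ to be its barycentric coordinates with respect to $\xi_{q,1},\dots,\xi_{q,6}$. They are positive and rational, and they give the required means. There is no circularity, because the $\lambda$'s do not depend on the $\mu$'s. ∎

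The population is now fully defined. It is tabular and satisfies Assumptions 2 and 3. From here on, constants $C$ and $c$ depend only on the population and may change from line to line.

### B.5 One phase

A *phase* starts when the controller first exits the window in a new mode. It ends two steps after the next alarm or, in the mode halt, when $Y_5$ first becomes negative. In each phase a *source* register $k$ is emptied and the previously emptied register $k'$ is refilled.

**Lemma 3.** *Let $T$ be sufficiently large. Suppose a phase with velocity $v$ starts at time $0$, with the oscillators of equal parity and within $T^{1/2}$ of zero. Suppose that $v_k=-1$, that $k'\le4$ has $v_{k'}\ge1$, and that*

$$|Y_{k'}(0)|\le T^{2/3},\qquad T^{3/4}\le Y_k(0)\le\kappa T/2,$$

$$\min\{Y_i(0),\,Y_i(0)+v_iY_k(0)\}\ge T^{3/4}\quad\text{for }i\ne k,k'.$$

*Suppose the mode does not hear $k'$, and that either it hears $k$ or it is halt. Then the following hold with probability at least $1-CT^{-1/5}$.*

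*The phase ends at a time $\tau\le T$, and no register other than $k,k'$ leaves its range. The alarm, if any, is caused by $k$. At time $\tau$ the oscillators are within $T^{1/2}$ of zero, and*

$$|Y_k(\tau)|\le T^{2/3},\qquad\|Y(\tau)-Y(0)-Y_k(0)v\|_\infty\le CT^{2/3}.$$

*Proof.* We work with the frozen process.

**Concentration.** Let $V(W)$ be the sum of $e^{c|x|}$ over the positions $x$ of the oscillators and the controller, counting a settling time as position zero. Each of them drifts towards the origin outside a bounded set. So for small $c$ there is $\beta<1$ with $\mathbb E[V(W_{t+1})\mid W_t]\le\beta V(W_t)+C$.

For an irreducible countable chain in which $V$ has finite sublevel sets, this inequality implies that the first visit or return time $\tau_*$ to a fixed state satisfies $\mathbb E_w e^{c'\tau_*}\le CV(w)$ for some $c'>0$ [14, Chapter 15]. Take a state with all oscillators at zero. Except with probability $Ce^{-cT^{1/2}}$, it is reached by time $T^{3/5}$, and the next $T$ excursions from it are each shorter than $T^{1/2}/2$. This gives the required bound on the oscillators at all times in $[T^{3/5},T]$.

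Fix a finite set $A$ of states with stationary probability at least $1-\kappa/12$. Apply Kolmogorov's inequality to the independent excursions, and Doob's inequality to the martingale parts of the registers. With probability at least $1-CT^{-1/5}$, for all $t\le T$:

- the partial sums of each $a_i^\circ$ and of $\mathbf 1\{W\notin A\}$ are within $CT^{3/5}$ of $t$ times their stationary means;
- each $Y_i(t)-Y_i(0)$ is within $T^{3/5}$ of its accumulated drift.

Call a time *exceptional* if some register is out of range. Let $\Lambda(s,t)$ count the exceptional times in $[s,t)$. The drift of $Y_i$ at time $t$ equals $\epsilon_is_i(a_i^\circ(t)-\alpha_i)$ unless $t$ or $t-1$ is exceptional, and it never differs from this by more than $1$. On the event above, Lemma 2 gives, for $s\le t\le T$,

$$|Y_i(t)-Y_i(s)-\kappa v_i(t-s)|\le2\Lambda(s,t)+CT^{3/5}.\tag{6}$$

**The refilled register escapes.** Let $t_1$ be the first time a register other than $k'$ is out of range. We claim that

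$$\epsilon_{k'}\sum_{u<t}\big(a_{k'}(u)-a_{k'}^\circ(u)\big)\ge0\qquad\text{for }t\le t_1.\tag{7}$$

Leaving its range raises the priority of $k'$ if $\epsilon_{k'}=1$ and lowers it if $\epsilon_{k'}=-1$. So a time $u$ can contribute negatively only if the controller's priority differs between the actual ranking and the ranking that defines $a^\circ$. This happens only at a settling time after a probe whose outcome differed.

At that probe, the two rankings differed only in the priority of $k'$. Changing one individual's priority can alter the treated set only by altering that individual's own treatment. Hence time $u-1$ contributed $+1$, which proves (7).

The out-of-range decay differs from the in-range decay by at most $6\eta\le\kappa/2$. Thus (7) gives

$$Y_{k'}(t)\ge-T^{2/3}+\kappa t/2-CT^{3/5}\qquad\text{for }t\le t_1\wedge T.$$

It follows that $\Lambda(0,t_1\wedge T)\le CT^{2/3}$. By (6), $Y$ follows the line $Y(0)+\kappa vt$ to within $CT^{2/3}$ until time $t_1\wedge T$.

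Consequently $t_1=Y_k(0)/\kappa+O(T^{2/3})$ and $Y_k(t_1)=-1$. At that time all other registers are at least $T^{3/4}/2$. No alarm occurs before $t_1$, since the mode does not hear $k'$. For the mode halt, this completes the proof.

**The alarm sounds promptly.** Let $\Delta=\lfloor T^{2/3}/4\rfloor$. Registers move by $\pm1$, so only $k$ can be out of range during $[t_1,t_1+3\Delta+2]$.

We have $\Lambda(t_1,t_1+2\Delta)\ge\kappa\Delta/3$. Indeed, either $Y_k<0$ throughout $[t_1+\Delta,t_1+2\Delta)$, or $Y_k(t)\ge0$ at some such time, in which case (6) with $s=t_1$ gives the bound. In $[t_1,t_1+2\Delta)$, the chain $W$ is outside $A$ at most $\kappa\Delta/6+CT^{3/5}$ times. So at least $\kappa\Delta/7$ of these times have both $Y_k<0$ and $W\in A$.

By irreducibility, there is a constant $n_1$ such that from every state of $A$, with probability bounded below, $W$ reaches within $n_1$ steps the probe and oscillator configuration of B.1 that detects $k$. At every step $Y_k$ decreases with conditional probability at least $1/3$, independently of the move of $W$. So from any time with $Y_k<0$ and $W\in A$, that configuration is reached within $n_1$ steps with $Y_k$ still negative, with conditional probability at least some $p_0>0$.

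Apply this at successive such stopping times, spaced more than $n_1$ apart. The probability that the first $\lfloor\kappa\Delta/(7n_1+7)\rfloor$ trials all occur and all fail is at most $Ce^{-c\Delta}$. Outside this event, the first alarm lies in $[t_1,t_1+3\Delta]$ and is caused by $k$. Then $\tau\le t_1+3\Delta+2$. The bounds on $Y(\tau)$ follow from those at $t_1$, since registers move by $\pm1$. ∎

### B.6 Proof of Theorem 5

Let $L=L_0(m+1)^6$, where $L_0$ is a large even constant. In the state $u_m$, the oscillators are at zero and the controller is at $x_{q,1}+Q$ for the first mode $q$ of the program. The registers satisfy

$$Y=L\,\big(m+\tfrac12,\ \tfrac12,\ 1,\ 0,\ 1\big).$$

Let $c_1,c_2\le m+n$ be the counters of $\mathcal M$ after $n$ instructions. At the corresponding time, define the deviation

$$d_n=\max\Big\{\Big|\frac{Y_3}{2^nL}-1\Big|,\ \Big|\frac{Y_5}{Y_3}-1\Big|,\ \max_{k\le2}\Big|\frac{Y_k}{Y_3}-c_k-\frac12\Big|\Big\}.$$

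First consider an instruction without noise, so that each phase is the linear map $Y\mapsto Y+Y_kv$ for its source $k$. Assume $d_n\le1/10$ and $Y_4=0$. The first six phases double $Y_1,Y_2,Y_3$ and add the old $Y_3$ to $Y_5$. The seventh moves the new unit $u$ from register 3 to the buffer. Let $y$ be the content of the instruction's counter register $k$ at this point.

- In inc$_k$, the buffer empties, leaving $Y_3=u$ and $Y_k=y+u$.
- In dec$_k$ with $c_k\ge1$, we have $y\ge1.4u$. The buffer empties first and causes a grant, leaving $Y_3=u$ and $Y_k=y-u$.
- In dec$_k$ with $c_k=0$, we have $0.4u\le y\le0.6u$. Register $k$ empties first and causes a refusal. The following inc$_k$ leaves $Y_3=u$ and $Y_k=u-y$.

In each case the correct branch is taken, the buffer ends empty, and the deviation does not increase. In each phase the mode hears its source and does not hear the previous source, which it refills. The source starts at $2^nL/5$ or more, and the other three registers stay at or above this level. All registers are at most $C(m+n+1)2^nL$.

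Now restore the noise, and put $T_n=(2^nL)^{5/4}$. Suppose that after $n$ instructions $d_n\le1/10$, $|Y_4|\le T_n^{2/3}$, and the oscillators are within $T_n^{1/2}$ of zero. For large $L_0$, uniformly in $m$ and $n$,

$$T_n^{3/4}+CT_n^{2/3}\le2^nL/5,\qquad C(m+n+1)2^nL\le\kappa T_n/2.$$

An instruction has at most nine phases, and their linear maps have bounded norm. By the strong Markov property, Lemma 3 applies to them in turn with $T=T_n$. Except with probability $C(2^nL)^{-1/4}$, the instruction is executed correctly with additive error at most $CT_n^{2/3}=C(2^nL)^{5/6}$. The conditions on $Y_4$ and the oscillators then hold again, and

$$d_{n+1}\le d_n+C(m+n+1)(2^nL)^{-1/6}.$$

We have $d_0=0$. The increments sum to at most $CL_0^{-1/6}$, and the failure probabilities sum to at most $CL_0^{-1/4}$. Fix $L_0$ so that these bounds are below $1/10$ and $0.001$, respectively. By induction, the entire run is simulated correctly with probability at least $0.999$.

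If $\mathcal M$ never halts, register 5 stays in range on this event, so $U_5<0$ forever. If it halts, the last phase is covered by Lemma 3 with $k=5$ and $k'=4$, and $U_5$ reaches zero. From then on, register 5 has the highest priority as long as $U_5\ge0$, and it steps up with probability $0.9995$. It never returns to $-1$ with probability $1-1/1999$, and its growth rate is then $0.999$. ∎

### B.7 Proof of Theorem 2

Let $N=240K$, $M=15$ and $\gamma=1/(6KN)$. Add two groups, both moving by $\pm1$, to the ten individuals of Theorem 5.

- Ten *favorites* have $f\equiv3\gamma$ and $g\equiv\gamma$.
- The $N-20$ *outsiders* have $g\equiv\gamma/(4N)$. Their return is $\gamma/2$ at negative welfare and $1/2$ elsewhere.

The sum in Assumption 1 is less than $10+2.5+0.5<15$, so the population is admissible.

**The Rawlsian policy.** We have $\sum_ip_i(\gamma/2)\le10+3.75+N\gamma<15$. Nineteen individuals have $f_i^+\le3\gamma$, so $\sum_ip_i(3\gamma)\ge19$. Hence $\gamma/2<r<3\gamma$. By Theorem 3, $\bar R_{\text{min-U}}$ is almost surely a constant $\rho$ that does not depend on the initial state. All rates lie in $(0,r]$, and the outsiders, who form a majority, have rate $r$. Thus

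$$\gamma/4\le\rho\le3\gamma.$$

**The utilitarian policy.** Start the ten individuals at $u_m$ and the favorites at zero. Start the outsiders at a fixed level so low that, if never treated, they all stay negative forever with probability at least $0.999$. The ruin bound provides such a level.

While negative, outsiders have priority below $\gamma$ and are not treated. The favorites are outranked at most by the output individual, so they are always treated. The ten therefore evolve as in Theorem 5, with budget five. With probability at least $0.997$, the conclusion of that theorem holds and no outsider is ever treated.

If $\mathcal M$ does not halt, then on this event twenty individuals have drift at most $3\gamma$ and the rest have negative drift. So

$$\limsup_t\bar R_{\text{max-fg}}(t)\le\frac{60\gamma}{N}=\frac{\gamma}{4K}\le\frac{\rho}{K}.$$

If $\mathcal M$ halts, the output individual grows at rate $0.999$. Nineteen others have drift at least $-3\gamma$ each, and the outsiders together have drift at least $-\gamma/4$. So

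$$\liminf_t\bar R_{\text{max-fg}}(t)\ge\frac{0.999-58\gamma}{N}\ge\frac1{2N}=3K\gamma\ge K\rho.$$

An algorithm that distinguished (i) from (ii) would decide whether $\mathcal M$ halts from $(m,0)$, which is impossible. ∎
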